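# Optimal Worst-Case Stability of Voting in Instance-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Turney showed that majority voting among the $k$ nearest neighbors can amplify noise. In his worst case, as $k$ grows, two independently trained models come to disagree on half of the instances. This paper determines how much of that instability can be removed. If each instance is given its own fixed voting threshold, the instability is $O(k^{-1/3})$ for all target concepts at once, whatever the inputs and the similarity measure.

The main result is a matching lower bound, for any fixed level of noise. It covers every learner that predicts each instance from the classes of its $k$ nearest neighbors and meets a weak accuracy requirement, even if a different and arbitrary rule is used at each instance. It holds for an explicit set of boolean inputs, and for random inputs with many attributes. The cube root is the price of locality: a learner that may consult the whole training set can reach $k^{-1/2}$, up to a logarithmic factor.

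## 1 Introduction

This paper studies the sensitivity of nearest neighbor learning to noise in the class attribute. The setting is that of Turney (1994a). A learner is trained twice, with the same inputs and the same target concept, but with independent noise. Its *instability* is the expected fraction of instances on which the two resulting models disagree.

When each class is flipped with probability $p$, the single nearest neighbor has instability $2p(1-p)$. Turney proved that majority voting can do worse. If the target splits every neighborhood as evenly as possible, the instability tends to $1/2$ as $k$ grows. Averaging real-valued outputs has no such defect (Turney, 1994b). His remedy was to move the voting threshold away from the local class frequencies. Those frequencies depend on the target, which raises the question answered here: how stable can a $k$ nearest neighbor learner be for all targets?

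Section 2 gives the definitions. It shows that no reasonable rule, applied alike at every instance, improves on the single nearest neighbor in the worst case.

Section 3 shows that staggering the thresholds across the instances reduces the worst-case instability to $O(k^{-1/3})$. The resulting model departs from majority voting only when the vote is close.

Section 4 proves that the order $k^{-1/3}$ is optimal among all local models (Theorem 8). A vote fluctuates by only $k^{-1/2}$, and $k^{-1/2}$ is the order found in earlier work on stability and replicability. The larger order arises because a single target can steer many overlapping neighborhoods to their own points of indecision.

Section 5 shows that the lower bound fails without locality. Section 6 discusses the consequences for choosing $k$. Sections 7 and 8 cover related work and open questions.

## 2 Worst-Case Instability

### 2.1 Models and Targets

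Let $X$ be a boolean matrix with $r$ columns and $n$ distinct rows, called *instances* and numbered $1,\dots,n$. Let $N_i$ be the set of the $k$ instances most similar to $i$. It includes $i$, and ties are broken without reference to the outputs. We write $N_i^\circ=N_i\setminus\{i\}$.

A *target* is a vector $f\in\{0,1\}^n$. The observed outputs are $y=f\oplus z$, where the $z_j$ are independent and equal to 1 with probability $p$. Throughout, $0<p<1/2$. When the target is random, the noise is independent of it.

A *model* $m$ turns $y$ into $n$ boolean predictions. It may depend on $X$ and $p$ in any way. It may also toss coins, afresh in each training run. Let $g_i(y)$ be the probability that it predicts 1 for instance $i$, and let $P_i(f)=E\,g_i(f\oplus z)$, the expectation being over $z$. Turney's instability, divided by $n$, and its worst case are:

$$I(m,f)=\frac1n\sum_{i=1}^n 2P_i(f)\bigl(1-P_i(f)\bigr),\qquad I(m)=\max_f I(m,f) \tag{1}$$

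The model is *local* if each $g_i$ depends only on the outputs $y_j$ with $j\in N_i$. This allows any weights, thresholds, or nonlinear rules, chosen separately for each instance.

Let $A_{ij}=1/k$ for $j\in N_i$, and $A_{ij}=0$ otherwise. The *vote* at $i$ is $v_i=(Ay)_i$. When the outputs are independent, its variance is at most $1/(4k)$.

### 2.2 Accuracy

A constant model is perfectly stable, so some accuracy must be required. The lower bounds will assume a weak requirement, and the constructions will meet a strong one.

As in Turney's average case, suppose the $f_j$ are independent and equal to 1 with probability $\theta$. Let $u_i(\theta)=E\,P_i(f)$, which is a polynomial in $\theta$. We call $\theta$ a *tipping point* of instance $i$ if $u_i(\theta)=1/2$.

1. A model is *$a$-responsive* if at least $n/2$ instances have a tipping point in $[1/2-a,\,1/2+a]$.
2. A model is *$b$-faithful* if, for every $y$ and $i$, it predicts the majority class of $N_i$ whenever $|v_i-1/2|>b$.

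By continuity, the first requirement holds if half of the instances follow the more frequent class at least as well as a coin toss would, when $\theta=1/2\pm a$. The two requirements are related as follows:

$$b=(1-2p)a/2,\quad b^2k\ge 1/2\quad\Longrightarrow\quad\text{every $b$-faithful model is $a$-responsive} \tag{2}$$

Indeed, at $\theta=1/2\pm a$ the vote has mean $1/2\pm2b$. By Chebyshev's inequality, it deviates by $b$ or more with probability at most $1/(4b^2k)\le 1/2$.

### 2.3 Tipping Points

If a prediction is uncertain under a random target with independent components, a fixed share of the uncertainty is due to the noise.

**Theorem 1:** Suppose $g_i$ depends only on the $y_j$ with $j\in J$. Let $f$ be a random target such that the $f_j$, $j\in J$, are independent, with arbitrary means. Let $u=E\,P_i(f)$. Then:

$$E\bigl[2P_i(f)(1-P_i(f))\bigr]\ge 8p(1-p)\,u(1-u) \tag{3}$$

*Proof:* Let $\tau_j=Ey_j$ and $\chi_j=(y_j-\tau_j)/\sqrt{\tau_j(1-\tau_j)}$. The products $\chi_T=\prod_{j\in T}\chi_j$, for $T\subseteq J$, form an orthonormal basis. Thus $g_i=u+\sum_{T\ne\emptyset}c_T\chi_T$ for some coefficients $c_T$. We have:

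$$E(\chi_j\mid f)=\frac{(1-2p)(f_j-Ef_j)}{\sqrt{\tau_j(1-\tau_j)}} \tag{4}$$

These variables are independent with mean zero. Their variances are at most $(1-2p)^2$, since $\tau_j$ is at least as close to $1/2$ as $Ef_j$ is. Their products are the variables $E(\chi_T\mid f)$, which are therefore orthogonal. Since $0\le g_i\le1$:

$$\operatorname{var}P_i(f)\le(1-2p)^2\sum_{T\neq\emptyset}c_T^2\le(1-2p)^2u(1-u) \tag{5}$$

The left side of (3) equals $2u(1-u)-2\operatorname{var}P_i(f)$, and $1-(1-2p)^2=4p(1-p)$. $\square$

It follows that replacing the majority by some other single rule cannot succeed.

**Theorem 2:** If all instances share a tipping point, then $I(m)\ge2p(1-p)$.

*Proof:* Draw the $f_j$ independently, with the shared tipping point as their mean. Theorem 1, with $u=1/2$, gives $E\,I(m,f)\ge 2p(1-p)$. $\square$

Theorem 2 covers every model that treats the two classes symmetrically, local or not, since $1/2$ is then a shared tipping point. It also covers every responsive model that applies the same function to each ordered list of neighbors' outputs.

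A stable model must therefore have many different tipping points. To compare nearby ones, we use the following standard bound.

**Lemma 1:** Suppose two product distributions on $\{0,1\}^k$ agree except in $\nu$ components, where one has mean $\theta'$ and the other has mean $\theta\in(0,1)$. Let $u'$ and $u$ be the corresponding expectations of a function with values in $[0,1]$. Then:

$$(u'-u)^2\le\frac{\nu(\theta'-\theta)^2}{2\theta(1-\theta)} \tag{6}$$

*Proof:* By Pinsker's inequality, $(u'-u)^2$ is at most half the relative entropy. Relative entropy adds over components, and in each component it is at most the chi-squared divergence $(\theta'-\theta)^2/(\theta(1-\theta))$. See Tsybakov (2009, Section 2.4). $\square$

This gives a first lower bound, valid for any inputs.

**Theorem 3:** Let $k^{-1/2}\le a\le1/4$. Every local $a$-responsive model satisfies:

$$I(m)\ge\frac{p(1-p)}{14}\,(a^2k)^{-1/2} \tag{7}$$

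*Proof:* Divide $[1/2-a,1/2+a]$ into $L=\lceil6a\sqrt k\rceil\le7a\sqrt k$ equal intervals. One of them, with center $\theta$, contains tipping points of at least $n/(2L)$ instances. Its half-width is at most $1/(6\sqrt k)$, and $\theta(1-\theta)\ge3/16$.

For these instances, Lemma 1 gives $(u_i(\theta)-1/2)^2\le2/27<1/8$. Draw the $f_j$ independently with mean $\theta$. By Theorem 1, each of these instances contributes at least $p(1-p)$ to the expectation of the sum in (1). $\square$

## 3 Staggered Thresholds

Let us give each instance its own threshold $t_i$, and predict 1 exactly when $v_i>t_i$. The thresholds are chosen once and are part of the model, which is local and deterministic. We need thresholds such that no target brings many expected votes close to them. The tool is Urysohn's inequality. For vectors, $|\cdot|$ denotes Euclidean length.

**Lemma 2:** Let $K\subseteq\mathbb R^s$ be compact and convex. Let $G$ be a standard normal vector in $\mathbb R^s$, and let $\omega_s$ be the volume of the unit ball. Then:

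$$\operatorname{vol}(K)\le\omega_s\left(\frac{E\max_{x\in K}\langle G,x\rangle}{E|G|}\right)^s \tag{8}$$

*Proof:* See Pisier (1989, Chapter 1). $\square$

**Theorem 4:** Let the neighborhoods be arbitrary, let $0<b\le1/2$, and let $\delta=(b^2k)^{-1/3}$. Draw the $t_i$ independently and uniformly from $[1/2-b,1/2+b]$. The resulting model is $b$-faithful. With probability at least $1-2^{-16\delta n}$, it satisfies, for every $p$:

$$I(m)\le9\,(b^2k)^{-1/3} \tag{9}$$

*Proof:* Faithfulness is immediate. Let $h=b\delta$, so that $h^2=1/(\delta k)$, and let $s=\lceil16\delta n\rceil$. For a set $S$ of $s$ instances, define:

$$K_S=\bigl\{(A\mu)_S+w:\ \mu\in[0,1]^n,\ w\in[-h,h]^S\bigr\} \tag{10}$$

Here $(A\mu)_S$ is the restriction of $A\mu$ to $S$. We have:

$$\max_{x\in K_S}\langle G,x\rangle=\frac1k\sum_{j=1}^n\max\Bigl(0,\sum_{i\in S:\,j\in N_i}G_i\Bigr)+h\sum_{i\in S}|G_i| \tag{11}$$

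Let $d_j$ be the number of $i\in S$ with $j\in N_i$. Since $\sum_jd_j=sk$, the Cauchy–Schwarz inequality gives $\sum_j\sqrt{d_j}\le\sqrt{nsk}$. Using $n\le s/(16\delta)$:

$$E\max_{x\in K_S}\langle G,x\rangle\le\sqrt{\frac2\pi}\left(\frac{\sqrt{nsk}}{2k}+hs\right)\le\sqrt{\frac2\pi}\cdot\frac98\,hs \tag{12}$$

Also $\omega_s\le(2\pi e/s)^{s/2}$, and $E|G|\ge s^{-1/2}\sum_iE|G_i|=\sqrt{2s/\pi}$. Lemma 2 yields:

$$\operatorname{vol}(K_S)\le\left(\tfrac98\sqrt{2\pi e}\,h\right)^s\le(5h)^s \tag{13}$$

The vector $t_S$ is uniform in a cube of side $2b$. Hence the probability that $t_S\in K_S$ for some $S$ is at most:

$$\binom ns\left(\frac{5\delta}2\right)^s\le\left(\frac{e}{16\delta}\cdot\frac{5\delta}{2}\right)^s\le2^{-s} \tag{14}$$

Suppose there is no such $S$, which is automatic if $s>n$. Take any target, and let $\mu=Ey$. Fewer than $16\delta n$ instances satisfy $|(A\mu)_i-t_i|\le h$, and each contributes at most $1/2$ to the sum in (1).

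At any other instance, Chebyshev's inequality shows that the vote and its mean fall on different sides of $t_i$ with probability at most $1/(4kh^2)=\delta/4$. Such an instance contributes at most $\delta/2$. Therefore $I(m,f)\le8\delta+\delta/2$. $\square$

## 4 Limits of Local Models

### 4.1 Spread Inputs

The lower bound needs neighborhoods that overlap little and mix well. Let us call $X$ *spread* if there is a set $C$ of at least $3n/4$ instances with two properties:

$$|N_i\cap N_l^\circ|\le1\qquad\text{for all distinct } i,l\in C \tag{15}$$

$$\sum_{i\in S}|N_i^\circ\cap T|\le\frac{8k|S||T|}{n}+4n\qquad\text{for all } S\subseteq C,\ T\subseteq\{1,\dots,n\} \tag{16}$$

Throughout this section, $k\ge16$. By (15), no two of the sets $N_i^\circ$, $i\in C$, share a pair of elements. Counting pairs gives:

$$n\ge\tfrac34(k-1)(k-2)\ge9k \tag{17}$$

In the next two theorems, similarity is measured by Hamming distance.

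**Theorem 5:** For every $k\ge16$, there is a spread boolean matrix with $n\le4k^2$.

*Proof:* Let $D=k-1$, and take a prime $q$ with $D\le q\le2D$. Form a bipartite graph whose two sides are copies of $\{0,\dots,D-1\}\times\mathbb Z_q$. Join $(x,w)$ on the left to $(x',w')$ on the right when $w+w'=xx'$ modulo $q$. There are $n=2Dq$ vertices, each of degree $D$.

A common neighbor of two distinct vertices $(x_1,w_1)$ and $(x_2,w_2)$ on one side must satisfy $w_1-w_2=(x_1-x_2)x'$. Hence there is at most one.

Let $X$ be the vertex-edge incidence matrix. Two rows are at distance $2D-2$ if the vertices are adjacent, and $2D$ otherwise. Thus $N_i^\circ$ is the set of vertices adjacent to $i$. Let $C$ contain all vertices. We have checked (15) for $i$ and $l$ on the same side. If they are on opposite sides, then $N_i\cap N_l^\circ\subseteq\{i\}$.

For (16), first let $S$ be on the left and $T$ on the right. Enlarge the right side to $\mathbb Z_q\times\mathbb Z_q$, with the same rule of adjacency. Let $c_j$ count the neighbors of $j$ in $S$. Over these $q^2$ vertices, $\sum_jc_j=q|S|$ and $\sum_jc_j(c_j-1)\le|S|^2$. Therefore $\sum_j(c_j-|S|/q)^2\le q|S|$, and by Cauchy–Schwarz:

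$$\sum_{j\in T}c_j\le\frac{|S||T|}q+\sqrt{q|S||T|}\le\frac{2|S||T|}q+\frac{q^2}4\le\frac{4k|S||T|}n+\frac n4 \tag{18}$$

For general $S$ and $T$, split them by side and add the two bounds. $\square$

The property is also typical of data with many attributes.

**Theorem 6:** Fix $k\ge16$, and let the entries of $X$ be independent fair bits. Then:

$$\lim_{n\to\infty}\ \liminf_{r\to\infty}\ \Pr(X\text{ is spread})=1 \tag{19}$$

*Proof:* Code the entries as $\pm1$. Within a column, the products of the $\binom n2$ pairs of entries are uncorrelated, with mean 0 and variance 1. By the multivariate Central Limit Theorem, as $r\to\infty$, the standardized distances between rows converge jointly to independent normal variables. Ties and repeated rows thus have vanishing probability, and the order of the distances becomes uniformly random. Only this order matters. We may therefore replace the distances by independent uniform variables $U_{il}$ in $[0,1]$, one for each unordered pair.

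Let $n\ge2k$. Form a graph by joining $i$ and $l$ when $U_{il}\le2k/n$. Let $C$ consist of the vertices that have degree at least $k-1$ and lie on no cycle of length 3 or 4. For $i\in C$, every member of $N_i^\circ$ is adjacent to $i$. A violation of (15) would put $i$ on a cycle of length 3 or 4, so (15) holds.

Each degree has mean at least $2k-1$ and variance at most $2k$. It is therefore below $k-1$ with probability at most $2/k\le1/8$. For two vertices, these events have covariance $O(k/n)$, since they depend on only one common edge. By Chebyshev's inequality, with probability tending to 1, at most $n/6$ vertices have degree below $k-1$. The expected number of cycles of length 3 or 4 is bounded as $n$ grows. Thus $|C|\ge3n/4$ with probability tending to 1.

Finally, let $Z$ count the edges with one end in $S$ and the other in $T$. It is binomial with at most $|S||T|$ trials, so $Ee^Z\le\exp(4k|S||T|/n)$. Hence $Z\le4k|S||T|/n+2n$, except with probability at most $e^{-2n}$. There are at most $4^n$ pairs $S,T$, and $4^ne^{-2n}\to0$. The left side of (16) is at most $2Z$. $\square$

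### 4.2 Steering the Target

Theorem 3 used one class frequency for all neighborhoods. The construction below lets each of many neighborhoods see its own tipping point, with probability one half, even though each instance belongs to many of them.

**Theorem 7:** Let $X$ be spread and let $m$ be local. Let $L\le n/2$ be a positive integer, let $0<\theta<1$, and let $\beta=\theta(1-\theta)$. Suppose that $\varepsilon>0$ satisfies:

$$22\,k\varepsilon^2\le L\beta^2\qquad\text{and}\qquad132\,L\varepsilon^2\le\beta \tag{20}$$

If at least $n/(4L)$ instances in $C$ have a tipping point within $\varepsilon$ of $\theta$, then:

$$I(m)\ge\frac{p(1-p)}{8L} \tag{21}$$

*Proof:* Let $S$ be a set of $s=\lceil n/(4L)\rceil$ such instances. Since $n/(4L)\ge1/2$, we have $s\le n/(2L)$. Write their tipping points as $\theta+\varepsilon_i$, where $|\varepsilon_i|\le\varepsilon$.

We first set aside the instances that lie in too many of the chosen neighborhoods. Define:

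$$S_j=\{i\in S:j\in N_i^\circ\},\qquad\Delta=8k/L,\qquad T=\{j:|S_j|>\Delta\} \tag{22}$$

Let $H=\sum_{j\in T}|S_j|=\sum_{i\in S}|N_i^\circ\cap T|$. By (16), $H\le\Delta|T|/2+4n\le H/2+4n$. Therefore:

$$H\le8n\le32Ls \tag{23}$$

Now we construct a random target. Draw independent uniform signs $\sigma_i\in\{-1,1\}$ for $i\in S$. Let $c=\varepsilon\sqrt\Delta$, and let $\iota$ be the imaginary unit. Put $\phi_j=0$ for $j\in T$. For $j\notin T$, put:

$$\phi_j=c\,\operatorname{Im}\prod_{l\in S_j}\left(1+\iota\,\frac{\sigma_l\varepsilon_l}{c}\right) \tag{24}$$

There are at most $\Delta$ factors, each of modulus at most $\sqrt{1+1/\Delta}$. By the first condition in (20):

$$\phi_j^2\le ec^2=8ek\varepsilon^2/L\le\beta^2 \tag{25}$$

Thus $0\le\theta+\phi_j\le1$. Given the signs, draw the $f_j$ independently with means $\theta+\phi_j$.

Fix $i\in S$, and condition only on the event $\sigma_i=1$. The remaining signs that affect $f_j$ have their indices in $S_j\setminus\{i\}$. These index sets are disjoint as $j$ ranges over $N_i$. Indeed, if $l\ne i$ belonged to both $S_j$ and $S_{j'}$, then $N_i\cap N_l^\circ$ would contain both $j$ and $j'$, contrary to (15). Hence the $f_j$, $j\in N_i$, are conditionally independent.

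The factors in (24) with $l\ne i$ are independent and have mean 1. Consequently:

$$E(f_j\mid\sigma_i=1)=\begin{cases}\theta+\varepsilon_i&\text{if } j\in N_i^\circ\setminus T\\ \theta&\text{for all other } j\in N_i\end{cases} \tag{26}$$

The second case occurs for $\nu_i=1+|N_i^\circ\cap T|$ components. If these also had mean $\theta+\varepsilon_i$, the expectation of $P_i(f)$ would be exactly $1/2$. Let $\bar u_i=E(P_i(f)\mid\sigma_i=1)$. By Lemma 1:

$$\bar u_i(1-\bar u_i)=\frac14-\left(\bar u_i-\frac12\right)^2\ge\frac14-\frac{\nu_i\varepsilon^2}{2\beta} \tag{27}$$

Apply Theorem 1 to the conditional distribution, with $J=N_i$. The event $\sigma_i=1$ has probability $1/2$, and the contribution of its complement is nonnegative. Thus:

$$E\bigl[2P_i(f)(1-P_i(f))\bigr]\ge p(1-p)\left(1-\frac{2\nu_i\varepsilon^2}{\beta}\right) \tag{28}$$

By (23), $\sum_{i\in S}\nu_i=s+H\le33Ls$. We sum (28) over $S$ and use the second condition in (20):

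$$E\,I(m,f)\ge p(1-p)\,\frac sn\left(1-\frac{66L\varepsilon^2}\beta\right)\ge\frac{p(1-p)}{8L} \tag{29}$$

Some target has instability at least as large as this average. $\square$

### 4.3 The Optimal Rate

We can now combine the two bounds.

**Theorem 8:** Let $X$ be spread, and let $k^{-1/2}\le a\le1/4$. Let $I^*$ be the infimum of $I(m)$ over all local $a$-responsive models. Then:

$$\frac{p(1-p)}{360}\,(a^2k)^{-1/3}\ \le\ I^*\ \le\ \frac{15}{(1-2p)^{2/3}}\,(a^2k)^{-1/3} \tag{30}$$

The upper bound holds for every $X$.

*Proof:* For the lower bound, let $L=\lceil44(a^2k)^{1/3}\rceil$. Since $1\le a^2k\le k/16$, (17) gives:

$$L\le45(a^2k)^{1/3}\le3k\le n/2 \tag{31}$$

At least $n/4$ instances in $C$ have a tipping point in $[1/2-a,1/2+a]$. Divide this range into $L$ equal intervals. One of them contains tipping points of at least $n/(4L)$ of these instances. Let $\theta$ be its center and $\varepsilon=a/L$ its half-width.

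We have $\beta\ge3/16$. The first condition in (20) holds because $L^3\ge44^3a^2k\ge22(16/3)^2a^2k$. The second holds because $132a^2/L\le132/(16\cdot44)=3/16$. Theorem 7 and (31) give the lower bound.

For the upper bound, let $b=(1-2p)a/2$. If $b^2k\ge1/2$, use Theorem 4 and (2), noting that $9\cdot4^{1/3}<15$. Otherwise the bound exceeds $1/2$, and the single nearest neighbor satisfies it. $\square$

The exponent remains $1/3$ even if the model is only asked to learn the two constant concepts.

**Theorem 9:** There is an absolute constant $k_0$ such that the following holds for $k\ge k_0$. Let $X$ be spread and let $m$ be local. Suppose that, for each of the two constant targets, the expected fraction of predictions that differ from the target is at most $1/16$. Then:

$$I(m)\ge\frac{p(1-p)}{48\,\bigl(k\ln^2(4k)\bigr)^{1/3}} \tag{32}$$

*Proof:* By Markov's inequality, at least $n/2$ instances have both $u_i(0)\le1/4$ and $u_i(1)\ge3/4$. At least $n/4$ of them are in $C$, and each has a tipping point $\theta_i$. Locality gives $u_i(\theta)\le u_i(0)+k\theta$, so $\theta_i\ge1/(4k)$. Similarly, $1-\theta_i\ge1/(4k)$. The log-odds of $\theta_i$ therefore lies in $[-\Lambda,\Lambda]$, where $\Lambda=\ln(4k)$.

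Divide this range into $L=\lceil5(k\Lambda^2)^{1/3}\rceil$ equal intervals. For large $k$, we have $132\Lambda^2\le L\le n/2$, by (17). Some interval accounts for at least $n/(4L)$ of these instances. Let $\theta$ be the probability whose log-odds is the center of that interval, and let $\beta=\theta(1-\theta)$.

The derivative of a probability $x$ with respect to its log-odds is $x(1-x)$. The logarithm of this derivative has derivative $1-2x$, which lies in $[-1,1]$. For the instances in the chosen interval, it follows that:

$$|\theta_i-\theta|\le\beta\bigl(e^{\Lambda/L}-1\bigr)\le2\beta\Lambda/L \tag{33}$$

With $\varepsilon=2\beta\Lambda/L$, the conditions in (20) follow from $88k\Lambda^2\le L^3$ and $132\Lambda^2\le L$. Apply Theorem 7, with $L\le6(k\Lambda^2)^{1/3}$. $\square$

## 5 Models Without Locality

The obstacle in Section 4 can be avoided by a model that uses distant outputs to settle close votes.

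**Theorem 10:** For arbitrary neighborhoods and $0<b\le1/2$, there is a deterministic $b$-faithful model, in general not local, such that:

$$I(m)\le11\sqrt{\frac{\ln(3k)}{b^2k}} \tag{34}$$

*Proof:* Let $\gamma=(b^2k)^{-1/2}$ and $\ell=\ln(3k)$. We may assume that $\gamma\sqrt\ell\le1$, since otherwise majority voting suffices. Define $\lambda>0$ by $\lambda^2=b^2\gamma\sqrt\ell$. Obtain $B$ from $A$ by replacing each singular value that is at most $\lambda$ by zero.

The squared singular values of $A$ sum to $n/k$, so $B$ has rank $R\le n/(k\lambda^2)=n\gamma/\sqrt\ell$. The rows of $B$ are orthogonal projections of the rows of $A$, so their lengths are at most $k^{-1/2}$. With $x_j=y_j-1/2$, we have:

$$(Ax)_i=v_i-1/2,\qquad|Ax-Bx|^2\le\lambda^2n/4 \tag{35}$$

Given thresholds $t_i\in[-b/2,b/2]$, let $m'$ predict 1 exactly when $(Bx)_i>t_i$. Let $m$ follow the majority when $|v_i-1/2|>b$, and follow $m'$ otherwise. Then $m$ is $b$-faithful. The two models differ only where $|(Ax-Bx)_i|>b/2$. By (35), there are at most $\lambda^2n/b^2$ such instances in each training run. Hence:

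$$I(m)\le I(m')+2\gamma\sqrt\ell \tag{36}$$

Fix a target, and let $w=B\,Ex$. This vector lies in the range of $B$, and $|w|\le\sqrt n/2+\lambda\sqrt n/2\le\sqrt n$. Each $(Bx)_i$ has variance at most $1/(4k)$. By Chebyshev's inequality:

$$nI(m',f)\le\Psi(w),\quad\text{where}\quad\Psi(w)=\sum_{i=1}^n\psi(w_i-t_i),\quad\psi(\xi)=\min\left(1,\frac1{k\xi^2}\right) \tag{37}$$

The function $\psi$ has integral $4/\sqrt k$ and Lipschitz constant $2\sqrt k$. By the usual packing argument, the ball of radius $\sqrt n$ in the range of $B$ has a $(\sqrt n/k)$-net $W$ with $|W|\le(1+2k)^R\le e^{R\ell}$. Moving $w$ to the nearest point of $W$ changes $\Psi(w)$ by at most $2n/\sqrt k\le\gamma n$.

Draw the $t_i$ independently and uniformly. For fixed $w$, the terms of $\Psi(w)$ are independent, lie in $[0,1]$, and have mean at most $4\gamma$. Thus:

$$E\sum_{w\in W}e^{\Psi(w)}\le e^{R\ell}\bigl(1+4(e-1)\gamma\bigr)^n\le e^{R\ell+7\gamma n} \tag{38}$$

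For some choice of thresholds, therefore, $\Psi\le R\ell+7\gamma n$ throughout $W$. For this choice, $I(m')\le\gamma\sqrt\ell+8\gamma\le9\gamma\sqrt\ell$. Now use (36). $\square$

The exponent $1/2$ in Theorem 10 is the best possible. When $n=k$, every model is local, so (2) and Theorem 3 apply.

## 6 Application

Let $p$ and $a$ be fixed, and suppose we want instability at most $\alpha$ for every target. On spread inputs, a local model needs $k$ of order $\alpha^{-3}$, and staggered thresholds achieve this order. Weighting the neighbors cannot improve the order. Neither can adjusting each threshold by estimates computed from its own neighborhood, since the resulting model is still local.

Staggering changes the majority's prediction only where the vote is within $b$ of $1/2$. The increase in the rate of cross-validation error is at most the expected fraction of such instances. We may let $b$ tend to zero and still obtain vanishing instability, provided that $b\sqrt k\to\infty$.

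Turney's best case is also preserved. Suppose the target is constant on $N_i$ and $b\le(1-2p)/4$. By Hoeffding's inequality, the prediction at $i$ differs from the target with probability at most $\exp(-k(1-2p)^2/8)$.

These results concern orders of growth, and the constants have not been optimized. With $b=1/4$, the bound (9) falls below $1/2$ only when $k$ is about $10^5$.

## 7 Related Work

The noise model, the definition of instability, and the discovery that voting can destabilize are due to Turney (1994a). His worst case (his Theorem 9) concerns majority voting, and his analysis of thresholds (his Theorems 11 and 12) concerns one threshold common to all instances. Theorem 2 here shows the limit of a fixed common threshold. Theorem 8 gives the optimum over all local rules.

Sun *et al.* (2016) study the same kind of instability with random inputs. Under smoothness and margin assumptions, they find that it is asymptotically proportional to the Euclidean norm of the voting weights, which is $k^{-1/2}$ for equal weights. They also give sharp rates for plug-in classifiers. The present paper assumes nothing about the target. In this setting, Theorem 2 applies to any weighted majority vote that breaks ties symmetrically.

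Random thresholds are a basic device in replicable learning (Impagliazzo *et al.*, 2022), and Theorem 3 adapts the idea of their lower bound for testing a coin. Hopkins *et al.* (2025) use an independent threshold at each point, shared between the two training runs. They show that, up to logarithms, a disagreement rate $\alpha$ at each point costs a factor $\alpha^{-2}$ in sample size. Zhang (2026) obtains matching bounds for this problem. In these works the distribution is fixed before the thresholds are drawn.[1] Hopkins *et al.* also show that deterministic learners cannot be approximately replicable for arbitrary input distributions. In Turney's setting the instances are known and equally weighted. Deterministic stability is then possible, but for local models it costs $\alpha^{-3}$. I know of no earlier lower bound of larger order than $k^{-1/2}$ that covers arbitrary local rules.

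Theorem 4 is close in spirit to work on dithered quantization. Dirksen and Mendelson (2018) use random thresholds and Gaussian mean width to obtain guarantees that are uniform over a set of signals. Their bounds have a cubic dependence on accuracy, up to a logarithm. Their measurement vectors are random. Here the matrix $A$ is given, and the volume argument avoids the logarithm.

Theorem 1 is a case of the tensorization of maximal correlation (Witsenhausen, 1975). Formula (24) is a complex Riesz product, as used by Salem and Zygmund (1947). The idea of exploiting small overlaps to influence many constraints at once appears in Shearer (1992) and Barak *et al.* (2015). The latter gain an advantage of $e^{-O(k)}/\sqrt\Delta$ on triangle-free systems of constraints of arity $k$ and degree $\Delta$. Theorem 7 cannot afford an exponential loss in $k$, and instead prescribes the conditional distribution of each neighborhood.

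## 8 Future Work

Theorem 8 is tight in $k$ and $a$, but not in $p$. The optimal instability is left open when $p$ tends to $0$ or $1/2$ as $k$ grows. It is also open whether the logarithms in Theorems 9 and 10 are needed.

Spread inputs arise in high dimensions. Theorem 3 and Theorem 4 place the exponent between $1/3$ and $1/2$ for any inputs, and it would be useful to know how it depends on their geometry. Finally, this paper keeps Turney's assumption that the training and testing inputs are the same.

## 9 Conclusion

The destabilizing effect of voting can be removed by letting the rule vary from one instance to another. Fixed, staggered thresholds give instability of order $k^{-1/3}$ for all targets. On suitable boolean inputs, including random inputs with many attributes, no responsive way of combining the classes of the $k$ nearest neighbors has a better order. Approaching $k^{-1/2}$ on these inputs requires information from outside the neighborhood.

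## Notes

1. The order of the choices matters here too. If the target is fixed before the thresholds of Theorem 4 are drawn, then $t_i$ separates two independent votes $v_i$ and $v_i'$ with probability at most $E|v_i-v_i'|/(2b)\le(b^2k)^{-1/2}$. Theorem 8 shows that, on spread inputs and for fixed $p$ and small fixed $b$, every outcome of the draw nevertheless has a target with instability of order $k^{-1/3}$ or more.

## Appendix: List of Symbols

| Symbol | Meaning |
|---|---|
| $a$, $b$ | the tolerances in "responsive" and "faithful" |
| $A$ | the matrix that averages over neighborhoods |
| $C$ | the instances that satisfy (15) and (16) |
| $f$, $y$, $z$ | the target, the outputs, and the noise |
| $g_i(y)$, $P_i(f)$ | the probability of predicting 1 at $i$, given $y$ or given $f$ |
| $I(m,f)$, $I(m)$ | the instability of $m$ for target $f$, and its maximum |
| $N_i$, $N_i^\circ$ | the $k$ nearest neighbors of $i$, and that set without $i$ |
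| $p$ | the probability that a class is flipped |
| $t_i$, $v_i$ | the threshold and the vote at $i$ |
| $u_i(\theta)$ | the probability of predicting 1 at $i$, for a random target with class frequency $\theta$ |
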